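# The sample–runtime frontier of spherical single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi, Koubbi, Misiakiewicz and Srebro attach to every spherical single-index model a sample threshold $\mathsf M_\star$ and a runtime threshold $\mathsf Q_\star$. When an odd harmonic degree $\ell\ge3$ is optimal for both, their sample-optimal estimator exceeds $\mathsf Q_\star$ by a factor $\sqrt d$, and they ask whether one estimator can attain both thresholds. We show that this factor is necessary when runtime is measured, as in their lower bound, by query evaluations. For adaptive statistical queries with Gaussian errors, we determine the sample complexity at every query width $d\le S\le d^{(\ell+1)/2}$, up to factors $d^{o(1)}$. For odd $\ell$, the frontier between samples and cost is the hyperbola $mT=\sqrt d\,\mathsf M_\star\mathsf Q_\star$. The lower bound is unconditional and allows unlimited computation between queries. For links with polynomially weak signal, the same curve governs arbitrary algorithms with $S$ bits of memory and $d^{o(1)}$ passes over the data.

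## 1 Introduction

In a single-index model (SIM), the label depends on a $d$-dimensional input through its projection on an unknown direction $w_*$. For Gaussian inputs and generative exponent $k\ge2$, online SGD recovers $w_*$ from about $d^{k-1}$ samples [BGJ21]. Smoothing and partial traces reduce this to $d^{k/2}$, at almost the same cost per sample [DNGL23, DPLB24].

Joshi, Koubbi, Misiakiewicz and Srebro [JKMS25] extended this theory to all spherically symmetric inputs. Let $\lambda_j$ be the signal carried by the spherical harmonics of degree $j$, and let $n_j\asymp d^j$ be their dimension. Two thresholds emerge:

$$\mathsf M_\star=\inf_{j\ge1}\frac{\sqrt{n_j}}{\lambda_j},\qquad \mathsf Q_\star=\inf_{j\ge1}\frac{n_j}{\lambda_j}.\tag{1}$$

The first is a low-degree lower bound on the sample size $m$. The second is a statistical query (SQ) lower bound on the number $T$ of query evaluations, which serves as a proxy for runtime.

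Suppose that one degree $\ell\ge3$ attains both infima. If $\ell$ is even, harmonic tensor unfolding meets both thresholds up to logarithms. If $\ell$ is odd, it has $m\approx\mathsf M_\star$ but $T\approx\sqrt d\,\mathsf Q_\star$. Online SGD has $T\approx \mathsf Q_\star$ but $m\approx d^{\ell/2-1}\mathsf M_\star$. Both [JKMS25] and its multi-index sequel [LM26] leave this gap open.

> *For odd $\ell$, can one estimator attain both thresholds? If not, at what rate can samples be exchanged for runtime?*

We answer these questions in two models of computation that account for both resources at once.

### 1.1 Summary of main results

In the *query model*, an algorithm receives the means of $S$ statistics at a time, with the Gaussian error of a sample average. In the *memory model*, it reads actual samples and keeps $S$ bits. We call $S$ the *width* and $T=mS$ the *cost*. Neither model restricts the computation performed between observations.

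**The frontier.** For $d\le S\le d^{(\ell+1)/2}$, the optimal sample size is, up to factors $d^{o(1)}$,

$$\mathsf M(S)=\frac{\mathsf Q_\star}{\sqrt{(S\wedge d^{\lfloor \ell/2\rfloor})(S\wedge d^{\lceil \ell/2\rceil})}}.\tag{2}$$

In the query model, this holds for every link with polynomial thresholds for which $\ell$ attains both infima in (1). In the memory model, it holds when the signal is also polynomially weak.

| Degree | Width | Optimal sample size |
|---|---|---|
| any $\ell\ge2$ | $d\le S\le d^{\lfloor\ell/2\rfloor}$ | $\mathsf Q_\star/S$ |
| odd | $d^{(\ell-1)/2}\le S\le d^{(\ell+1)/2}$ | $\mathsf Q_\star/\sqrt{S\,d^{(\ell-1)/2}}$ |
| even | $d^{\ell/2}\le S\le d^{(\ell+1)/2}$ | $\mathsf M_\star$ |

*Table 1: The three regimes of (2). The lower bounds in the last two rows are the main contribution.*

**Odd degrees.** The second row is the hyperbola $mT\asymp\sqrt d\,\mathsf M_\star\mathsf Q_\star$. It joins $(\mathsf M_\star,\sqrt d\,\mathsf Q_\star)$ to $(\sqrt d\,\mathsf M_\star,\mathsf Q_\star)$. Thus *the factor $\sqrt d$ can be divided between samples and cost in any proportion, but it cannot be removed.*

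**Unconditional thresholds.** Up to width $d^{(\ell+1)/2}$, no algorithm beats $\mathsf M_\star$ by a polynomial factor. This does not use the low-degree conjecture. It fails slightly above width $d^{(\ell+1)/2+1/(2\ell-2)}$, so the range is nearly the largest possible. In the query model, we also prove the trade-off that [JKMS25] conjecture for their mixture example.

Section 2 defines the models, Section 3 states the results, and Section 4 applies them to normalized Gaussian inputs. The appendices contain the proofs.

### 1.2 Related work

The closest lower bounds are those of Dudeja and Hsu [DH24] for tensor PCA, non-Gaussian component analysis and canonical correlation analysis. They bound the product of samples, passes and memory. For the last two problems they also assume a polynomially weak signal. Dagan and Shamir [DS18] prove product bounds for detecting correlations. Such bounds correspond to the first row of Table 1, as do the arguments for noisy gradient descent in [AS20, AB22]. They do not give the other two rows, where $T\gg\mathsf Q_\star$.

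The branching-program method [Raz17, GRT18] treats strong signals. The recent preprint [Mem27] gives subquadratic memory lower bounds for related problems in high-dimensional statistics, and [BS26] gives lower bounds for standard SGD. A square-root dependence on communication is known for distributed mean testing [ACT20], an analogue of degree one.

Our proof borrows three ideas. Discarding parameters whose likelihood has become large follows Raz [Raz17]. Controlling a posterior moment operator by a sequence of trace potentials is inspired by stochastic localization [Eld13, Gua24]. Making a player reveal its high-variance directions comes from Girish, Sinha, Tal and Wu [GSTW23]. Our algorithm is a noisy power method [HP14] applied to a submatrix of the tensor unfolding of [MR14, JKMS25].

## 2 Setting and definitions

We use the spherical SIMs of [JKMS25] and absorb the norm of the input into the label $y$. The direction $z$ has the uniform law $\tau_d$ on $\mathbb S^{d-1}$. Under the null law $\mathbb P_0$, the label and the direction are independent. The planted law $\mathbb P_w$ has likelihood ratio

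$$L_w(y,z)=1+\sum_{j\ge1}\xi_j(y)\,Q_j(\langle w,z\rangle)\in L^2(\mathbb P_0),$$

where the $Q_j$ are the orthonormal Gegenbauer polynomials. We set $\lambda_j=\|\xi_j\|_{L^2}^2\le1$. We write $V_j$ for the space of spherical harmonics of degree $j$, and $n_j=\dim V_j$.

**Assumption 1.** We have $\mathsf Q_\star\le d^{O(1)}$, and a fixed degree $\ell\ge2$ attains both infima in (1) up to constant factors.

In particular, $\mathsf Q_\star\asymp d^{\ell/2}\mathsf M_\star$.

**Definition 1 (Query algorithms).** In each round, the algorithm adaptively chooses integers $b,q\ge1$ and an $\mathbb R^q$-valued function $\Phi(y,z)$ with $\mathrm{Cov}_{\mathbb P_0}(\Phi)\preceq \mathbf I_q$. It receives

$$\mathbb E\,\Phi+b^{-1/2}g,\qquad g\sim\mathsf N(0,\mathbf I_q),$$

where the expectation is under the unknown law and $g$ is fresh. The algorithm has *budget* $(m,T)$ if $\sum b\le m$ and $\sum bq\le T$ on every run.

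This idealizes averaging $q$ statistics over a batch of $b$ samples. With $b=\tau^{-2}$, the cost is the quantity $q/\tau^2$ of [JKMS25], with Gaussian errors in place of adversarial ones.

**Definition 2 (Memory-bounded algorithms).** The algorithm makes $P$ passes, in a fixed order, over $m$ independent samples. It keeps $S$ bits between consecutive samples. Each update is an arbitrary randomized function of the time, the state and the current sample. The output is a function of the final state.

**Success and failure.** We draw $w_*\sim\tau_d$. An algorithm *succeeds* if, with probability $1-o(1)$, it distinguishes $\mathbb P_{w_*}$ from $\mathbb P_0$ and returns a unit vector with $|\langle\hat w,w_*\rangle|\ge1/4$. It *fails* if both its distinguishing advantage and its probability of returning such a vector are $o(1)$.

## 3 Learning spherical single-index models at a given width

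Throughout, $\delta\in(0,1/4)$ is fixed and $\mathsf M(S)$ is given by (2).

**Theorem 1 (Query lower bound).** *Under Assumption 1, let $1\le S\le d^{(\ell+1)/2}$ and $m=d^{-\delta}\mathsf M(S)$. Every query algorithm with budget $(m,mS)$ fails.*

Only the total cost is constrained, so individual queries may be much wider than $S$.

**Theorem 2 (Memory lower bound).** *Under Assumption 1, let $\beta=\|L_w-1\|_\infty$. Suppose that, for a fixed integer $A\ge\ell$,*

$$\mathsf Q_\star\beta^2\le d^A,\qquad \beta\le d^{-25A}.\tag{3}$$

*Let $1\le S\le d^{(\ell+1)/2}$. Every algorithm with $S$ bits, at most $d^{\delta/4}$ passes and at most $d^{-\delta}\mathsf M(S)$ samples fails.*

Both theorems are proved in Appendices A–C.

**Remark 3.1 (Weak signals).** Resampling the label with probability $1-\alpha$ multiplies $\beta$ by $\alpha$ and leaves $\mathsf Q_\star\beta^2$ unchanged. Hence every link with polynomially bounded $\beta$ and $\mathsf Q_\star$ satisfies (3) after a polynomial dilution. An explicit example is

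$$y\in\{\pm1\},\qquad \mathbb E[y\mid z]=d^{-50\ell}\,Q_\ell(\langle w_*,z\rangle)/\sqrt{n_\ell},$$

with $A=2\ell$. We have not optimized the exponent in (3). Some such condition is needed when $S\gg d^2$: at constant signal strength, $O(d)$ samples suffice statistically, and they can be stored. The guarantees of [JKMS25] hold uniformly in the signal strength, so Theorem 2 limits how far they can be improved.

**Theorem 3 (Matching algorithm).** *Under Assumption 1, let $d\le S\le d^{(\ell+1)/2}$ and $m=d^{\delta}\mathsf M(S)$. Some query algorithm with budget $(m,mS)$ succeeds. If $\beta\le1$, so does a one-pass algorithm with $m$ samples and $O(S\log d)$ bits. It uses one evaluation of $\xi_\ell$ and $O(S)$ arithmetic operations per sample.*

The proof is in Appendix D. Taking $S=d^{(\ell+1)/2}/x^2$ in Theorems 1 and 3 gives the following.

**Corollary 1 (Odd degrees).** *Let Assumption 1 hold with $\ell\ge3$ odd, and let $1\le x\le\sqrt d$. Consider the budget*

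$$\Big(x\,\mathsf M_\star,\ \frac{\sqrt d}{x}\,\mathsf Q_\star\Big).$$

*If both entries are multiplied by $d^\delta$, some query algorithm succeeds. If both are multiplied by $d^{-\delta}$, every query algorithm fails.*

In particular, success with $d^{o(1)}\mathsf M_\star$ samples requires cost $d^{1/2-o(1)}\mathsf Q_\star$. Under (3), it requires $d^{(\ell+1)/2-o(1)}$ bits when $d^{o(1)}$ passes are allowed. These are the cost and the memory of harmonic tensor unfolding.

**Remark 3.2 (The range of widths).** Let $\ell\ge3$, let $\delta$ be small, and let $m=d^{-\delta}\mathsf M_\star$. One query of width $d^{(\ell+1)/2+1/(2\ell-2)+O(\delta)}$, followed by exhaustive search, solves the detection problem. See Appendix D.

**Mixtures.** In [JKMS25, Appendix A.1], for each integer $k\ge1$, a link is constructed with $\mathsf M_\star\asymp d^{5k}$, $\mathsf Q_\star\asymp d^{8k}$ and

$$\lambda_j\lesssim d^{-4k}(1\wedge d^{j-4k})+(1\wedge d^{j-10k}).\tag{4}$$

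Their runtime-optimal estimator uses about $d^{6k}$ samples, and they conjecture that the two thresholds cannot be attained together.

**Proposition 1.** *Under (4), every query algorithm with budget $(d^{6k-\delta},\,d^{8k+1/6-\delta})$ fails.*

**Why parity matters.** An algorithm of cost $T\ll\mathsf Q_\star$ learns $o(1)$ nats about $w_*$, which explains the first row of Table 1. In the other rows it can learn about $T/\mathsf Q_\star$ nats, up to $\sqrt d$. The danger is that this information makes later queries more informative.

We rule this out by following, for each degree $j$, the large eigenvalues of the posterior second-moment operator on $V_j$. Multiplication by a harmonic of degree $\ell$ couples degree $j$ to the degrees $j+\ell-2c$. For odd $\ell$, none of these equals $j$. Any feedback must therefore pass through an upward coupling, which is limited by the samples, and a downward coupling, which is limited by the cost. The product of the two limits gives the hyperbola.

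## 4 Learning Gaussian single-index models without the norm

Fix a Gaussian SIM of generative exponent $k\ge3$, and suppose that only the label and $x/\|x\|_2$ are observed. By [JKMS25, Lemma 2], $\lambda_k\asymp1$ and $\lambda_j\lesssim d^{j-k}$ for $j<k$. Hence Assumption 1 holds with $\ell=k$, $\mathsf M_\star\asymp d^{k/2}$ and $\mathsf Q_\star\asymp d^k$.

**Corollary 2.** *In the query model, the optimal cost with $d^{k/2+o(1)}$ samples is $d^{k/2+\lceil k/2\rceil+o(1)}$. The optimal sample size at cost $d^{k+o(1)}$ is $d^{\lceil k/2\rceil+o(1)}$.*

With the norms available, the spectral estimator of [JKMS25] is sample-optimal with $\widetilde O(d)$ operations per sample. Normalization raises the necessary width to $d^{\lceil k/2\rceil}$.

For $k=3$, the frontier is $mT=d^5$. Tensor unfolding, at $(d^{3/2},d^{7/2})$, and online SGD, at $(d^2,d^3)$, are its two endpoints. For odd $k\ge5$, Theorem 3 attains the cost of online SGD with $d^{(k+1)/2}$ samples in place of $d^{k-1}$, up to factors $d^{o(1)}$.

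## 5 Conclusion

When one degree is optimal for both samples and runtime, the two thresholds of [JKMS25] lie on a single curve. They can be attained together exactly when that degree is even. Two limitations remain.

**Strong signals with bounded memory.** Theorem 1 applies at every signal strength, but Theorem 2 does not. Our proof does not determine the largest signal for which (2) holds in the memory model.

**General running time.** Our bounds concern query evaluations and memory. They are not lower bounds on the running time of algorithms that store the whole sample and access it freely.

## Appendix A. Harmonic analysis on the sphere

Throughout the appendices, $d$ is large, $a=\lfloor\ell/2\rfloor$, and $C$ denotes a constant independent of $d$ and of the algorithm. Integrals are over $w\sim\tau_d$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $\mathsf P_j$ for the projection onto $V_j$.

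We use two standard facts. For an orthonormal basis $(Y_{js})_s$ of $V_j$, the addition formula reads

$$\sum_sY_{js}(w)Y_{js}(w')=\sqrt{n_j}\,Q_j(\langle w,w'\rangle).$$

Hypercontractivity [Bec92] gives $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|$ for $f\in V_j$ and $p\ge2$.

**Lemma 1 (Products).** *Fix $j,j',k$. For positive semidefinite operators $\Gamma=\sum_r g_r\otimes g_r$ on $V_{j'}$ and $\Sigma=\sum_sh_s\otimes h_s$ on $V_k$, define the bilinear form*

$$\mathcal B_j(\Gamma,\Sigma)=\sum_{r,s}\|\mathsf P_j(g_rh_s)\|^2.$$

*It vanishes unless $j'=j+k-2c$ for an integer $0\le c\le j\wedge k$. In that case,*

$$\mathcal B_j(\Gamma,\Sigma)\le C\min\big\{\operatorname{tr}\Gamma\,\operatorname{tr}\Sigma,\ \ d^c\operatorname{tr}\Gamma\,\|\Sigma\|,\ \ d^{j-c}\|\Gamma\|\operatorname{tr}\Sigma\big\}.$$

*Proof.* The first bound follows from $\|gh\|\le\|g\|_{L^4}\|h\|_{L^4}$. For $g\in V_{j'}$, the addition formula gives

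$$\sum_s\|\mathsf P_j(gY_{ks})\|^2=\sqrt{n_jn_k}\iint g(w)g(w')\,(Q_jQ_k)(\langle w,w'\rangle)=\sqrt{\frac{n_jn_k}{n_{j'}}}\;\mathbb E[Q_jQ_kQ_{j'}]\,\|g\|^2.$$

The triple product is bounded by hypercontractivity. By parity and orthogonality, it vanishes outside the stated range of $j'$. This proves the second bound. Exchanging the roles of $\Gamma$ and $\Sigma$ proves the third. ∎

Let $\mathcal D_p$ be the set of functions $0\le\pi\le e^p$ with $\int\pi\le3$. For $p\ge1$, such a function has $\|\pi\|_{L^{p/(p-1)}}\le3e$. Hölder's inequality gives

$$\int\pi f^2\le9(2p)^j\|f\|^2\qquad(\pi\in\mathcal D_p,\ f\in V_j).\tag{5}$$

Define $\mathcal K\phi(w)=\mathbb E_{\mathbb P_w}\phi-\mathbb E_{\mathbb P_0}\phi$ and $\mathcal K_j=\mathsf P_j\mathcal K$. By the addition formula, $\|\mathcal K_j\|^2=\lambda_j/n_j$. This is at most $1/\mathsf Q_\star$, and at most $1/(\mathsf M_\star\sqrt{n_j})$. Under Assumption 1 we therefore have, for each fixed $j$,

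$$\|\mathcal K_j\|^2\le C\eta_j/\mathsf Q_\star,\qquad \eta_j:=d^{-(j-\ell)_+/2}.\tag{6}$$

**Lemma 2 (High degrees).** *Fix $K$. Let $\bar\lambda=\sup_j\lambda_j$ and $p=d^{(1-\delta)/2}$. For every $\pi\in\mathcal D_p$,*

$$\int\pi\,(\mathcal K_{>K}\phi)^2\le C\bar\lambda\, d^{-K/2}\|\phi\|^2.$$

*Proof.* The dimensions $n_j$ increase with $j$. Also $n_j\ge\binom dj\ge(d/j)^j$ for $j\le d$, because multilinear monomials are harmonic. Put $j_0=\lceil p\rceil$. Use (5) up to degree $j_0$, and $\pi\le e^p$ above it. This gives

$$\|\mathcal K_{>K}\phi\|_{L^2(\pi)}\le\sqrt{\bar\lambda}\,\|\phi\|\Big[3\sum_{K<j\le j_0}(2pj/d)^{j/2}+e^{p/2}(j_0/d)^{j_0/2}\Big].$$

The terms with $j\le (K+1)/\delta$ are $O(d^{-K/4})$. The remaining terms of the sum are at most $(4d^{-\delta})^{j/2}$, and add up to $O(d^{-K/2})$. The last term is superpolynomially small. ∎

## Appendix B. A lower bound for linear experiments

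Both models of computation reduce to the following setting. Fix $K$ and $1\le S\le d^{(\ell+1)/2}$, and put

$$\varepsilon=d^{-\delta}\,\mathsf M(S)/\mathsf Q_\star,\qquad I=\varepsilon S,\qquad\gamma=d^{-\delta/2},\qquad\theta=I/\gamma.$$

By (2), we have $d^{-\delta}\le I\le d^{1/2-\delta}$, with $I=d^{-\delta}$ when $S\le d^a$. In particular, $\theta\le\gamma\sqrt d$. When $S>d^a$,

$$\varepsilon\, d^a\,\theta^{\ell-2a}\le\gamma.\tag{7}$$

Indeed, the left side equals $d^{-\delta}$ for even $\ell$ and $d^{-3\delta/2}$ for odd $\ell$.

**Definition 3 (Linear experiments).** A transcript is revealed in finitely many steps $t=1,\dots,N$. Its null law is $\mathbf Q$, with conditional expectations $\mathbb E_t$. Its law under the parameter $w$ has density

$$\prod_{t\le N}\big(1+h_t(w)+e_t(w)\big)$$

with respect to $\mathbf Q$. The random functions $h_t,e_t$ are adapted, with $\mathbb E_{t-1}h_t=\mathbb E_{t-1}e_t=0$. Moreover, $h_t\in V_1\oplus\dots\oplus V_K$ and $\|h_t\|_\infty\le1/2$.

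Let $\Sigma_{t,k}$ be the conditional covariance operator of $\mathsf P_kh_t$. We require that, with $\mathbf Q$-probability $1-o(1)$,

$$\sum_t\|\Sigma_{t,k}\|\le C\varepsilon\eta_k,\qquad\sum_t\operatorname{tr}\Sigma_{t,k}\le CI\eta_k\qquad(k\le K),\tag{8}$$

$$\sum_t\sup_{\pi\in\mathcal D_\theta}\mathbb E_{t-1}\int\pi e_t^2=o(1).\tag{9}$$

**Proposition 2.** *Every algorithm whose output is a function of the transcript of a linear experiment fails.*

### B.1 Two auxiliary lemmas

**Lemma 3.** *Let $d\mathbf P'/d\mathbf P=\prod_{t\le N}(1+u_t)$, where $u_t\ge-1$ are martingale differences under $\mathbf P$ with conditional variances $v_t$. If $\sum_t v_t\to0$ in $\mathbf P$-probability, then $\mathrm{TV}(\mathbf P,\mathbf P')\to0$.*

*Proof.* Let $U_t$ be the partial products. Stop when $U_t$ first exceeds $2$, or just before $\sum v_t$ exceeds a number $v$. The stopped value has variance at most $4v$. Hence, for $0<x\le1$,

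$$\mathbf P(|U_N-1|>x)\le\mathbf P\Big(\sum_tv_t>v\Big)+4v/x^2.$$

Thus $U_N\to1$ in probability, and the distance $\mathbb E(1-U_N)_+$ tends to zero. ∎

For $u>0$, define $\varphi_u$ by $\varphi_u(0)=\varphi_u'(0)=0$ and $\varphi_u''=u^{-1}\mathbf 1_{[u,2u]}$. This function is nondecreasing, vanishes on $[0,u]$, and satisfies $\varphi_u(x)\ge(x-2u)_+$.

**Lemma 4.** *Let $G\succeq0$ have orthonormal eigenvectors $f_r$ with eigenvalues $\mu_r$, and let $-G/2\preceq\Delta\preceq G/2$. Then*

$$\operatorname{tr}\varphi_u(G+\Delta)-\operatorname{tr}\varphi_u(G)-\operatorname{tr}\big(\varphi_u'(G)\Delta\big)\le36\sum_{\mu_r>u/2}\frac{\|\Delta f_r\|^2}{\mu_r}.$$

*Proof.* Let $\Delta_0$ be the compression of $\Delta$ to the eigenvectors with $\mu_r\le u/2$. Put $\Delta_1=\Delta-\Delta_0$ and $G'=G+\Delta_0$. The modified block of $G'$ has eigenvalues at most $3u/4$. So the left side is unchanged when $(G,\Delta)$ is replaced by $(G',\Delta_1)$.

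Let $\psi(x)=-9u\log(x+u)$. Then $\psi-\varphi_u$ is convex on $[0,\infty)$, and so is its trace function. We may therefore bound the Taylor remainder of $\operatorname{tr}\varphi_u$ by that of $\operatorname{tr}\psi$, which is

$$9u\int_0^1(1-s)\operatorname{tr}(R_s\Delta_1R_s\Delta_1)\,ds,\qquad R_s=(G'+s\Delta_1+u)^{-1}.$$

Both $G'$ and $G+\Delta$ dominate $G/2$, so $R_s\preceq2(G+u)^{-1}$. The remainder is thus at most

$$18u\sum_{r,r'}\frac{\langle f_r,\Delta_1f_{r'}\rangle^2}{(\mu_r+u)(\mu_{r'}+u)}.$$

Each nonzero term has $\mu_r>u/2$ or $\mu_{r'}>u/2$, and on these entries $\Delta_1$ agrees with $\Delta$. This gives the claim. ∎

### B.2 Proof of Proposition 2

**Step 0: Reductions.** The summands in (8) and (9) are predictable, so we can halt the experiment just before a bound is violated. Suppose the proposition holds for the halted experiment. Halting has null probability $o(1)$, so it then has planted probability $o(1)$ as well. We may therefore assume that (8) and (9) hold surely.

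Let $\mathbf P$ be the planted joint law of $w$ and the transcript. If $I\le d^{-\delta/8}$, then (8), (9) with $\pi\equiv1$, and Lemma 3 give $\mathrm{TV}(\mathbf P,\tau_d\otimes\mathbf Q)\to0$, and we are done.

Assume now that $I>d^{-\delta/8}$. Then (7) holds. Set

$$p=d^{\delta/4}I,\qquad\text{so that}\qquad d^{\delta/8}\le p=d^{-\delta/4}\theta.$$

**Step 1: The truncated likelihood.** Define

$$\Lambda_t=\prod_{s\le t}(1+h_s),\qquad\pi_t=\Lambda_t\,\mathbf 1\Big\{\max_{s\le t}\Lambda_s\le e^p\Big\},\qquad Z_t=\int\pi_t.$$

Let $\sigma_0$ be the first time at which $Z_t>2$, or $N$ if there is none. For $t\le\sigma_0$ we have $\pi_t\in\mathcal D_p$.

Let $G_{j,t}$ be the operator on $V_j$ with quadratic form $f\mapsto\int\pi_tf^2$. Then $G_{j,0}$ is the identity, and $\operatorname{tr}G_{j,t}=n_jZ_t$. By (5),

$$\|G_{j,t}\|\le9(2p)^j\qquad(t\le\sigma_0).\tag{10}$$

We measure the spectrum above a level $u$ by

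$$X_{j,t}(u)=\operatorname{tr}(G_{j,t}-u)_+,\qquad E_j(u)=\sup_{\sigma\le\sigma_0}\mathbb E\,X_{j,\sigma}(u).$$

The supremum is over stopping times, and $\mathbb E$ refers to $\mathbf Q$. If $\omega_t\ge0$ are predictable and $\sum_t\omega_t\le\kappa$, then

$$\mathbb E\sum_{t\le\sigma_0}\omega_tX_{j,t-1}(u)\le\kappa E_j(u).\tag{11}$$

To see this, bound the sum by $\int_0^\kappa X_{j,\sigma(v)}(u)\,dv$, where $\sigma(v)=\sigma_0\wedge\min\{t:\omega_1+\dots+\omega_{t+1}>v\}$ is a stopping time.

**Step 2: An inequality between degrees.** Fix $j$, $u\ge1$ and $t\le\sigma_0$. Let $(\mu_r,f_r)$ range over the eigenpairs of $G_{j,t-1}$ with $\mu_r>u/2$. There are at most $(4/u)X_{j,t-1}(u/4)$ of them.

Since $\pi_t\le\pi_{t-1}(1+h_t)$, we have $G_{j,t}\preceq G_{j,t-1}+\Delta$, where $\Delta f=\mathsf P_j(\pi_{t-1}h_tf)$. The operator $\Delta$ is conditionally centered and satisfies the hypothesis of Lemma 4. Put

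$$g_{r,j'}=\mu_r^{-1/2}\,\mathsf P_{j'}(\pi_{t-1}f_r),\qquad\Gamma_{j'}=\sum_rg_{r,j'}\otimes g_{r,j'}.$$

Expand $h_t$ and $\pi_{t-1}f_r$ in harmonics. Lemma 4 and Cauchy–Schwarz give

$$\mathbb E_{t-1}\operatorname{tr}\varphi_u(G_{j,t})-\operatorname{tr}\varphi_u(G_{j,t-1})\le C\sum_{k=1}^K\sum_{c=0}^{j\wedge k}\mathcal B_j(\Gamma_{j'},\Sigma_{t,k}),\qquad j'=j+k-2c.$$

The functions $f_r/\sqrt{\mu_r}$ are orthonormal in $L^2(\pi_{t-1})$. Bessel's inequality therefore gives $\Gamma_{j'}\preceq G_{j',t-1}$.

For a level $u'>0$, split $\Gamma_{j'}=\Gamma^++\Gamma^-$ with $\Gamma^+=(\Gamma_{j'}-u')_+$. Monotonicity of eigenvalues and the rank of $\Gamma_{j'}$ give

$$\operatorname{tr}\Gamma^+\le X_{j',t-1}(u'),\qquad\|\Gamma^-\|\le u',\qquad\operatorname{tr}\Gamma^-\le\frac{4u'}{u}X_{j,t-1}(u/4).$$

Apply Lemma 1 to both parts, sum up to a stopping time, and use (8) and (11). Write

$$\kappa_{k,c}=\eta_k\min(I,\varepsilon d^c).$$

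Since $\varphi_u(G_{j,0})=0$, we obtain

$$E_j(2u)\le C\sum_{k,c}\Big[\kappa_{k,c}E_{j'}(u')+\min\Big\{\kappa_{k,c}\frac{u'}{u}E_j(u/4),\ \ Iu'd^{j-c}\Big\}\Big].\tag{12}$$

The level $u'$ may be chosen separately for each pair $(k,c)$.

The coefficients satisfy

$$\text{(i) }\kappa_{k,c}\le\gamma\theta,\qquad\text{(ii) }\kappa_{k,c}\le\gamma\ \text{ if }c\le a\text{ or }k>\ell,\qquad\text{(iii) }\kappa_{k,c}\,\theta^{k-2c}\le\gamma.\tag{13}$$

Bound (i) holds because $I=\gamma\theta$. Bound (ii) follows from (7) when $c\le a$, and from $I/\sqrt d\le\gamma$ when $k>\ell$.

For (iii), put $i=k-2c$. If $i<0$, use (i). If $i=0$, then $c\le a$ or $k>\ell$, and we use (ii). If $i\ge1$, then $\eta_kd^{k/2}\le d^{\ell/2}$, $\theta\le\sqrt d$ and (7) give

$$\kappa_{k,c}\,\theta^i\le\varepsilon d^{\ell/2}(\theta/\sqrt d)^i\le\varepsilon d^{\ell/2}(\theta/\sqrt d)^{\ell-2a}\le\gamma.$$

**Step 3: Solving the inequalities.** Let $J=K+\lceil2\ell/\delta\rceil$. By (10) and $p=d^{-\delta/4}\theta$,

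$$E_j(\theta^{j-\ell})=0\qquad(J<j\le J+K).\tag{14}$$

Define the nonincreasing function

$$F(v)=\max\big\{d^{\ell-n}\,\theta^{n-j}\,E_j(v\theta^{j-n}):\ 0\le n\le\ell,\ n\le j\le J\big\}.$$

Fix $v\ge1$ and a pair $(n,j)$ in this range. Apply (12) with $u=v\theta^{j-n}$ and $u'=v\theta^{(j'-n)_+}$, and multiply by $d^{\ell-n}\theta^{n-j}$. We bound each bracket in (12).

* **The case $j'\ge n$.** Both terms are at most $\kappa_{k,c}\theta^{j'-j}F(v/4)\le\gamma F(v/4)$, by (13)(iii). When $j'>J$, the first term vanishes by (14).
* **The case $j'<n$, first term.** We have $d^{\ell-j'}E_{j'}(v)\le F(v)$. So this term is at most $(I/d)F(v)\le\gamma F(v)$.
* **The case $j'<n$, second term.** The first entry of the minimum contributes at most $\kappa_{k,c}\theta^{n-j}F(v/4)$. By (13)(i) and (ii), this is at most $\gamma F(v/4)$ unless $j=n$ and $c\ge a+1$. In that remaining case, the second entry contributes at most $Ivd^{\ell-a-1}\le Ivd^a$.

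We conclude that

$$F(2v)\le C\gamma F(v/4)+CIv\,d^a\qquad(v\ge1).$$

The trace formula of Step 1 gives $F\le3d^\ell n_J$. Since $\gamma=d^{-\delta/2}$, a constant number of iterations yields a constant $v_0$ with

$$F(v_0)\le CI\,d^a.\tag{15}$$

**Step 4: Learning does not accelerate.** Define

$$W=\mathbb E\sum_{t\le\sigma_0}\int\pi_{t-1}\,\mathbb E_{t-1}h_t^2\ \le\ K\sum_{k\le K}\mathbb E\sum_{t\le\sigma_0}\operatorname{tr}(\Sigma_{t,k}G_{k,t-1}).$$

Take $u_k=v_0\theta^{(k-\ell)_+}$, and use

$$\operatorname{tr}(\Sigma G)\le u_k\operatorname{tr}\Sigma+\|\Sigma\|\operatorname{tr}(G-u_k)_+.$$

We have $E_k(u_k)\le\theta^{(k-\ell)_+}F(v_0)$ and $\eta_k\theta^{(k-\ell)_+}\le1$. Hence (8), (11), (15) and (7) give

$$W\le C(I+\varepsilon I d^a)\le CI.$$

Let $\widetilde{\mathbf P}$ have density $\Lambda_N$ with respect to $\tau_d\otimes\mathbf Q$. Let $\sigma_w$ be the first time at which $\Lambda_t(w)>e^p$, or $\infty$ if there is none, and put $\sigma=\sigma_0\wedge\sigma_w$.

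Under $\widetilde{\mathbf P}$, the variable $h_t(w)$ has conditional mean $\mathbb E_{t-1}h_t(w)^2$. Its conditional second moment is at most $3/2$ times this mean. The sum of these means up to time $\sigma$ has expectation $W$. Since $\log\Lambda_\sigma\le\sum_{t\le\sigma}h_t$, Markov's inequality gives

$$\widetilde{\mathbf P}(\sigma_w\le\sigma_0)\le\frac{W+\sqrt{3W/2}}{p}=o(1).\tag{16}$$

**Step 5: Concluding.** Write $Z_{\sigma_0}=1+Y-D$, where $Y=\sum_{t\le\sigma_0}\int\pi_{t-1}h_t$ is a martingale sum and $D\ge0$ is the mass removed by truncation. We have $\mathbb ED=\widetilde{\mathbf P}(\sigma_w\le\sigma_0)=o(1)$.

By Cauchy–Schwarz and (10), $\|\mathsf P_k\pi_t\|^2\le Z_t\|G_{k,t}\|\le Cp^k$. Therefore

$$\mathbb EY^2\le C\sum_{k\le K}\varepsilon\eta_kp^k\le C\varepsilon\theta^\ell\le C\gamma,$$

where the last inequality uses (7) and $\theta^2\le d$. Thus $Z_{\sigma_0}\to1$ in $L^1(\mathbf Q)$. In particular,

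$$\widetilde{\mathbf P}(\sigma_w>\sigma_0,\ Z_{\sigma_0}>2)=\mathbb E[Z_{\sigma_0};\,Z_{\sigma_0}>2]=o(1).$$

Together with (16), this shows that $\sigma=N$ with $\widetilde{\mathbf P}$-probability $1-o(1)$. It also shows that $\widetilde{\mathbf P}$ is within $o(1)$ in total variation of the measure with density $\pi_N(w)\mathbf 1\{Z_{\sigma_0}\le2\}$.

The transcript marginal of that measure has density $Z_{\sigma_0}\mathbf 1\{Z_{\sigma_0}\le2\}$, which tends to $1$ in $L^1(\mathbf Q)$. This rules out detection. The same measure gives the event $|\langle\hat w,w\rangle|\ge1/4$ mass at most $2e^{p-d/32}$, by the spherical cap bound. This rules out recovery.

It remains to compare $\widetilde{\mathbf P}$ with $\mathbf P$. Their likelihood ratio is $\prod_t(1+e_t/(1+h_t))$. The conditional variances under $\widetilde{\mathbf P}$ are at most $2\,\mathbb E_{t-1}e_t(w)^2$. By (9), their sum up to time $\sigma$ has expectation $o(1)$. Lemma 3 gives $\mathrm{TV}(\mathbf P,\widetilde{\mathbf P})\to0$. ∎

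## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 1

Choose an integer $A$ with $\mathsf Q_\star\le d^A$, and let $K=2A+2$. We may center every query under $\mathbb P_0$.

We reveal the answer to a query $(\Phi,b)$ through $R$ independent observations

$$g\sim\mathsf N\big(\sqrt{b/R}\;\mathcal K\Phi(w),\ \mathbf I_q\big),$$

whose sum, divided by $\sqrt{bR}$, is the answer. Each observation is one step of the experiment. Its likelihood ratio is

$$\exp\Big(\sqrt{b/R}\,\langle g,\mathcal K\Phi(w)\rangle-\frac b{2R}\|\mathcal K\Phi(w)\|_2^2\Big)=:1+h(w)+e(w),$$

where we set

$$h=\sqrt{b/R}\,\langle g,\mathcal K_{\le K}\Phi\rangle\,\mathbf 1\{\|g\|_2\le R^{1/4}\}.$$

Every coordinate of $\mathcal K\Phi$ and of $\mathcal K_{\le K}\Phi$ is bounded by $(\sum_j\lambda_j)^{1/2}<\infty$, and $bq\le mS$. So for fixed $d$, as $R\to\infty$, we have $\|h\|_\infty\to0$ and

$$e=\sqrt{b/R}\,\langle g,\mathcal K_{>K}\Phi\rangle+e',\qquad\sup_w\mathbb E\,e'(w)^2=O(R^{-2}).$$

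There are at most $mR$ steps. Taking $R$ large for each $d$ makes $\|h\|_\infty\le1/2$, and makes the contribution of $e'$ to (9) tend to zero.

Since $\mathrm{Cov}_{\mathbb P_0}(\Phi)\preceq\mathbf I_q$, the covariance of $\mathsf P_kh$ has norm at most $(b/R)\|\mathcal K_k\|^2$. Its rank is at most $q$. Summing and using (6) gives (8). By Lemma 2, the rest of (9) is at most

$$CmS\,d^{-K/2}\le C\sqrt d\,\mathsf Q_\star d^{-A-1}=o(1).$$

Proposition 2 completes the proof. ∎

### C.2 Proof of Proposition 1

Repeat the preceding proof with $\ell=4k$, $S=d^{2k+1/6}$, $A=8k$, and $d^{8k}$ in place of $\mathsf Q_\star$. By (4), the bound (6) holds for $j\le6k$. Keep only these degrees in $h$, and move the degrees $6k<j\le K$ into $e$.

For the moved degrees, (4) gives $\|\mathcal K_j\|^2\le Cd^{-\max(j,10k)}$. Since $\theta\le d^{1/6}$, inequality (5) bounds their contribution to (9) by

$$C\,d^{8k+1/6}\max_j d^{\,j/6-\max(j,10k)}=C\,d^{1/6-k/3}=o(1).\qquad∎$$

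### C.3 Proof of Theorem 2

By averaging, we may assume that the algorithm is deterministic. Let $K=2A+2$ and $b=d^{A+3K+3}=d^{7A+9}$. If $d^{-\delta}\mathsf M(S)<b$, the whole sample is within $b\beta=o(1)$ of the null in total variation, and we are done. Otherwise, pad the stream to length $m=Bb$, with $B$ an integer and $m\le2d^{-\delta}\mathsf M(S)$.

As in [AMS99, DH24], give each block of $b$ consecutive samples to one of $B$ players. In its turn, a player runs the algorithm through its block and announces the resulting state. There are $PB$ turns. Each turn will be one step of a linear experiment.

Every partial transcript corresponds to a product event $\mathcal E_1\times\dots\times\mathcal E_B$ for the blocks. Put $\iota_i=-\log\mathbb P_0^{\otimes b}(\mathcal E_i)$. For a centered function $\phi$,

$$\Big|\mathbb E\Big[\sum_{x\in\text{block }i}\phi(x)\,\Big|\,\mathcal E_i\Big]\Big|\le2\sqrt{b\,\iota_i}\,\|\phi\|+2\iota_i\|\phi\|_\infty.\tag{17}$$

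This follows from Jensen's inequality and the bound $\mathbb E e^{s\phi}\le e^{s^2\|\phi\|^2}$ for $|s|\le1/\|\phi\|_\infty$. All expectations in this proof are under the null.

**Step 1: Keeping conditional covariances small.** Let $H_i(w)=\sum_{x\in\text{block }i}(L_w(x)-1)$, and define

$$U_i=(\mathsf P_kH_i/s_k)_{1\le k\le K},\qquad s_k^2=b\,\eta_k/\mathsf Q_\star.$$

By (6), $U_i$ has covariance at most $C\mathbf I$. Since $|\xi_k|\le\beta$, each of its $b$ summands has norm at most $C(d^{A+K/2}/b)^{1/2}\le Cd^{-K-1}$.

We lengthen each turn, following the idea of [GSTW23]. While the covariance of $U_i$ given the transcript has an eigenvalue above $\log^2d$, player $i$ announces $\lfloor\langle f,U_i\rangle\rfloor$ for a corresponding unit eigenvector $f$. Call this a *cleaning*. After $\dim U_i$ cleanings in total, the player announces $U_i$ to within distance one, and no further cleaning is needed.

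These additions cost $O(\log d)$ bits per cleaning. Each player announces at most $d^{K+1}$ bits in all.

Let $\Pi$ be the final transcript, $\mathrm H(\Pi)$ its entropy, and $\nu$ the expected total number of cleanings. From now on, $\iota_i$ refers to $\Pi$. It bounds the value at every earlier time, and $\sum_i\mathbb E\iota_i=\mathrm H(\Pi)$. With the other blocks fixed, the possible events $\mathcal E_i$ partition the data of block $i$ into at most $2^{d^{K+1}}$ cells. Hence $\mathbb E\iota_i^2\le Cd^{2K+2}$.

A cleaning leaves conditional variance at most one in direction $f$. It therefore increases the expected squared norm of the martingale $\mathbb E[U_i\mid\text{transcript}]$ by at least $\log^2d-1$. By (17),

$$(\log^2d-1)\,\nu\le\sum_i\mathbb E\big\|\mathbb E[U_i\mid\Pi]\big\|^2\le C(\mathrm H(\Pi)+B)\le C(PBS+\nu\log d).$$

It follows that

$$\mathrm H(\Pi)+\sum_i\mathbb E\big\|\mathbb E[U_i\mid\Pi]\big\|^2\le CPBS.\tag{18}$$

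**Step 2: Linearization.** The likelihood ratio of a partial transcript is $\prod_ir_i(w)$, where

$$r_i(w)=\mathbb E\Big[\prod_{x\in\text{block }i}L_w(x)\,\Big|\,\mathcal E_i\Big]=1+\mathbb E[H_i(w)\mid\mathcal E_i]+O(b^2\beta^2).$$

Let $\Delta_t$ be the change in $\mathbb E[H_i\mid\mathcal E_i]$ during turn $t$, where $i$ is the speaker. Since $|H_i|\le b\beta$, the turn multiplies the likelihood ratio by $1+h_t+e_t$, with

$$h_t=\mathsf P_{\le K}\Delta_t,\qquad e_t=\mathsf P_{>K}\Delta_t+O(b^2\beta^2),$$

uniformly in $w$. Both terms are conditionally centered. By (3), $\|h_t\|_\infty\le Cb\beta d^{K/2}=o(1)$.

**Step 3: The budgets.** At the start of each turn, $U_i$ has conditional covariance at most $(\log^2d)\,\mathbf I$. So $\|\Sigma_{t,k}\|\le s_k^2\log^2d$. Together with (18) and the orthogonality of martingale increments, this gives

$$\sum_t\|\Sigma_{t,k}\|\le CP\,\varepsilon\eta_k\log^2d,\qquad\mathbb E\sum_t\operatorname{tr}\Sigma_{t,k}\le CPI\eta_k.$$

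Since $P\le d^{\delta/4}$, Markov's inequality gives (8) with $\delta/2$ in place of $\delta$. We check (9) for this same parameter.

Let $\pi\in\mathcal D_\theta$ and $\int\pi\psi^2\le1$. Put $\phi(x)=\int\pi\psi\,\mathsf P_{>K}L_w(x)$, where the projection acts on $w$. Lemma 2 and duality give $\|\phi\|\le C\beta d^{-K/4}$. Also $\|\phi\|_\infty\le C\beta d^{K/2}$. Applying (17) before and after the turn, and taking the supremum over $\psi$, we get

$$\int\pi\,(\mathsf P_{>K}\Delta_t)^2\le C\beta^2\big(b\,\iota_i\,d^{-K/2}+\iota_i^2d^K\big).$$

By (18), the sum in (9) therefore has expectation at most

$$C\Big(P^2mS\beta^2d^{-K/2}+\frac{Pm\beta^2d^{3K+2}}b+Pm\,b^3\beta^4\Big).$$

We have $P^2mS\beta^2\le d^{A+1/2}$ and $Pm\beta^2\le d^A$. The three terms are thus $O(d^{-1/2})$, $O(d^{-1})$ and $O(d^{27-28A})$. Markov's inequality gives (9), and Proposition 2 completes the proof. ∎

## Appendix D. The matching algorithm

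### D.1 Proof of Theorem 3

Choose disjoint sets $B_1,\dots,B_\ell\subset\{1,\dots,\lfloor d/2\rfloor\}$. The first $a$ have size $\lfloor(S\wedge d^a)^{1/a}/(2\ell)\rfloor$. The others have size $\lfloor(S\wedge d^{\ell-a})^{1/(\ell-a)}/(2\ell)\rfloor$. With $x=\sqrt d\,z$, put

$$v(x)=x_{B_1}\otimes\dots\otimes x_{B_a}\in\mathbb R^{N_1},\qquad u(x)=x_{B_{a+1}}\otimes\dots\otimes x_{B_\ell}\in\mathbb R^{N_2}.$$

Then $N_1\asymp S\wedge d^a$, $N_2\asymp S\wedge d^{\ell-a}$, and $N_1,N_2\le S$.

Let $v_*,u_*$ be the values at $x=\sqrt d\,w_*$. With probability $1-o(1)$, we have $\|v_*\|_2^2\sim N_1$ and $\|u_*\|_2^2\sim N_2$. Any fixed number of prescribed coordinates of $\sqrt d\,w_*$ also exceed $1/\log d$ in absolute value.

Let $\mathcal T=\xi_\ell/\sqrt{\lambda_\ell}$. Multilinear monomials of degree $\ell$ in $x$ are orthogonal harmonics of norm at most one. For a unit vector $f$, the query

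$$\Phi=\mathcal T(y)\,\langle f,v(x)\rangle\,u(x)$$

is therefore admissible. By the addition formula, its planted mean is $\sqrt{\lambda_\ell/n_\ell}\,\langle f,v_*\rangle u_*$.

Put $D=d^{\delta/2}$. Let $b$ be the least integer for which $\varepsilon'=b\lambda_\ell/n_\ell$ satisfies $\varepsilon'\sqrt{N_1N_2}\ge D$. After multiplication by $\sqrt b$, the answer to the query is

$$\sqrt{\varepsilon'}\,\langle f,v_*\rangle\,u_*+\zeta,$$

where $\zeta$ is centered and has covariance at most $2\mathbf I$. When $\beta\le1$, the same holds for the empirical average over $b$ fresh samples.

The algorithm starts from a coordinate vector $f$. It normalizes the answer to obtain a unit vector $g$. It then makes the symmetric query $\mathcal T(y)\langle g,u(x)\rangle v(x)$, and normalizes the answer to obtain the next $f$.

Write $\succsim$ for an inequality up to a power of $\log d$. By Chebyshev's inequality, with probability $1-o(1)$,

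$$\|\zeta\|_2\le\sqrt{N_2}\log d,\qquad|\langle\zeta,u_*\rangle|\le\|u_*\|_2\log d.$$

Let $\alpha=|\langle f,v_*\rangle|$. Initially $\alpha\succsim1$. Since $\varepsilon'N_2\gtrsim D$, the signal dominates the noise along $u_*$, and

$$\alpha':=|\langle g,u_*\rangle|\succsim\sqrt{N_2}\,\min(\sqrt{\varepsilon'}\alpha,1).$$

Hence $\sqrt{\varepsilon'N_1}\,\alpha'\succsim\min(D\alpha,\sqrt{DN_1})$, which is polynomially large. The same estimate then applies to the symmetric query, and gives

$$\alpha_{\rm new}\succsim\min(D\alpha,\sqrt{N_1}).$$

After $\lceil\ell/\delta\rceil$ rounds we have $\alpha\succsim\sqrt{N_1}$. The next vector $g$ then satisfies $\sqrt{\varepsilon'}\,|\langle g,u_*\rangle|\succsim\sqrt D$.

Finally, fix $i_j\in B_j$ for $j<a$, and query

$$\mathcal T(y)\,\langle g,u(x)\rangle\,x_{i_1}\cdots x_{i_{a-1}}\,(x_i)_{i>d/2}.$$

The rescaled answer is $s\sqrt d\,(w_{*,i})_{i>d/2}+\zeta$, with $|s|\succsim\sqrt D$. Its normalization has absolute overlap $1/\sqrt2-o(1)$ with $w_*$. Its norm exceeds $\sqrt d\log d$, an event of probability $o(1)$ under the null. This solves recovery and detection.

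There are $O(1)$ queries, each of width at most $S$. They use $O(b)=O(d^{\delta/2}\mathsf M(S))$ samples.

In the streaming version, the algorithm stores $f$, $g$ and one running sum. Since $|\mathcal T|\le\beta/\sqrt{\lambda_\ell}$, all quantities are polynomially bounded. Rounding to $O(\log d)$ bits makes the added error in $\zeta$ and in the overlaps $o(1/d)$, so the estimates are unchanged. ∎

### D.2 Proof of Remark 3.2

Take $\ell$ disjoint sets of size $s=\lceil C(\mathsf Q_\star/m)^{1/(\ell-1)}\rceil$. For $\ell\ge3$ and small $\delta$, we have $s=o(d)$. Query $\mathcal T(y)\,x_{B_1}\otimes\dots\otimes x_{B_\ell}$ with batch size $\lfloor m\rfloor$.

Under the null, the rescaled answer is a standard Gaussian tensor. By a net argument, its injective norm is $O(\sqrt s)$ with high probability. Under the planted law, a rank-one tensor of norm $\asymp(ms^\ell/\mathsf Q_\star)^{1/2}$ is added. For $C$ large, thresholding the injective norm therefore distinguishes the two laws. The width is

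$$s^\ell=d^{\,\ell^2/(2\ell-2)+O(\delta)}=d^{\,(\ell+1)/2+1/(2\ell-2)+O(\delta)}.\qquad∎$$
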